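# LIMITS ON MONOTONE MATRIX MINORANTS IN MONTE CARLO ERROR ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kosorok's multivariate initial monotone sequence estimator replaces Geyer's running minimum by a running matrix minimum. We determine how much this step can lose in the worst case, and whether another construction could lose less. Consider $k+1$ symmetric $p\times p$ matrices, $p,k\ge2$, within $\epsilon\le1$ in operator norm of a decreasing sequence between $0$ and $I$. Among rules that process the lags in order, the least worst-case loss has order $\min\{1,\epsilon k^{1/2},p^{1/3}\epsilon^{2/3}\}$, compared with $\epsilon$ for scalars. Kosorok's recursion attains this order whenever it is below 1. For a suitable bivariate function of a reversible chain, adversarial errors of arbitrarily small relative size make any such rule lose almost all the Monte Carlo variance in one direction.

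We also treat sequences between $0$ and $I$ that are only decreasing up to $\epsilon$ in each direction. We find the worst-case loss of their best monotone minorant up to constants when $\min(p,k)\le\epsilon^{-1/2}$, and up to a factor $\sqrt{\log\min(p,k)}$ otherwise. No bound tending to zero with $\epsilon$ holds uniformly in $p$ and $k$.

*Keywords:* Initial sequence estimators, Loewner order, Lower bounds, Markov chain Monte Carlo, Monotone minorants, Sequential rules.

## 1 Introduction

Markov chain Monte Carlo estimates an expectation by averaging a function $g$ along a Markov chain. The accuracy of the average is governed by the sum of the autocovariances. For a reversible chain, sums of adjacent pairs of autocovariances are nonnegative and decreasing. Geyer (1992) used this to reduce noise when $g$ is scalar: his initial monotone sequence estimator replaces the estimated pair sums by their running minimum. Kosorok (1998) carried the idea over to $\Re^p$-valued $g$ by means of a matrix minimum.

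The scalar step is safe because the running minimum is the greatest decreasing minorant. If no estimate lies more than $\epsilon$ below the truth, neither does the running minimum. Kosorok's Lemmas 1 and 2 would give the same property for matrices, but they fail for $p\ge2$. Two symmetric matrices have a greatest lower bound only when they are comparable (Kadison, 1951).

Our aim is to find out how much of the scalar behavior can be recovered, by Kosorok's construction or by any other. For bounded sequences, we show that his recursion has the optimal worst-case order among all rules that process the lags in order, as long as the error is below the size of the matrices. For long sequences, however, that order is $p^{1/3}\epsilon^{2/3}$ rather than $\epsilon$. Rules that look ahead do better, but even they cannot reproduce Geyer's correction in all directions at once.

Maximal lower bounds of two matrices were classified by Stott (2016), and Humeniuk et al. (2026) compute minimal upper bounds of finite families. These works concern a single bound rather than a monotone sequence of bounds. Later multivariate error estimators avoid the matrix minimum (Dai and Jones, 2017; Song and Berg, 2023; Banerjee and Vats, 2024).

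We know of two closer quantitative results. Kosorok's Lemma 5 gives continuity of the recursion over a fixed number of lags. The recursion is also an instance of Moreau's (1977) catching-up algorithm, that is, a discrete reflection in a convex set. The standard reflection estimate (Tanaka, 1979) gives the exponent $1/2$ for perturbations of a decreasing sequence. We improve this to $2/3$, obtain the sharp dependence on dimension and length, and prove a matching lower bound for every sequential rule.

Some devices in the proofs are borrowed. Random inputs are a standard route to algorithmic lower bounds (Yao, 1977). Lemma 3 uses the square-root normalization familiar from quantum measurement theory (Hausladen and Wootters, 1994). Our last lower bound uses the dual bound for discriminating quantum states (Yuen, Kennedy and Lax, 1975).

Section 2 sets up the problem and Section 3 states three theorems. Section 4 illustrates the mechanism and discusses the scope of the results. All proofs are in Section 5.

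## 2 Reversible chains and monotone matrix minorants

Let $\mathbf M^p$ be the real symmetric $p\times p$ matrices, and write $A\le B$ when $B-A$ is positive semidefinite. "Decreasing" always refers to this order, in the weak sense. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Let $\{\beta_i\}$ be a stationary, irreducible, reversible Markov chain, and let $G_j$ be the lag-$j$ autocovariance matrix of $g(\beta_i)\in\Re^p$. The matrices $\Gamma_j\equiv G_{2j}+G_{2j+1}$ are positive semidefinite and decreasing. The Monte Carlo covariance, when finite, is
$$H_0\equiv-G_0+2\sum_{j\ge0}\Gamma_j .$$

Let $A=(A_0,\dots,A_k)$ be a sequence in $\mathbf M^p$, thought of as estimates of the $\Gamma_j$. A *monotone minorant* of $A$ is a decreasing sequence $B$ with $B_j\le A_j$ for all $j$. Its *loss* is
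$$\ell(A,B)\equiv\max_j\|A_j-B_j\|.$$
A *rule* assigns a monotone minorant to each $A$. It may depend on $p$, $k$ and the error level $\epsilon$. A rule is *sequential* if $B_j$ depends on $A$ only through $A_0,\dots,A_j$.

Kosorok's rule is sequential. With $[\cdot]^+$ and $[\cdot]^-$ denoting positive and negative parts, it is
$$K_0\equiv A_0,\qquad K_j\equiv K_{j-1}\wedge A_j\equiv K_{j-1}-[K_{j-1}-A_j]^+ .\tag{1}$$
To see that $\wedge$ is not a greatest lower bound, note that $\mathrm{diag}(1,0)\wedge\mathrm{diag}(0,1)=0$. The matrix with diagonal entries $-1$ and off-diagonal entries $\sqrt2$ lies below both arguments, yet it has a positive eigenvalue.

For $0<\epsilon\le1$ we consider two classes of sequences.

- The *noisy* class $\mathcal N$ contains those $A$ with $\max_j\|A_j-\Gamma_j\|\le\epsilon$ for some sequence $I\ge\Gamma_0\ge\dots\ge\Gamma_k\ge0$.
- The *directional* class $\mathcal D$ contains those $A$ with $0\le A_j\le I$ and $A_j\le A_i+\epsilon I$ for all $i<j$.

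The last condition says exactly that, for every unit vector $u$, Geyer's running minimum changes the scalar sequence $u^TA_ju$ by at most $\epsilon$. When $p=1$, the loss of (1) is at most $2\epsilon$ on $\mathcal N$ and at most $\epsilon$ on $\mathcal D$.

## 3 Three limits on monotone minorants

Throughout, $p\ge2$, $k\ge2$ and $0<\epsilon\le1$. Put
$$r_N\equiv\min\{\epsilon k^{1/2},\,p^{1/3}\epsilon^{2/3}\},\qquad r_D\equiv\min\{\epsilon k,\,(p\epsilon)^{1/2}\}.$$

**THEOREM 1**

*(a) The loss of rule (1) is at most $Cr_N$ on $\mathcal N$ and at most $Cr_D$ on $\mathcal D$.*

*(b) Every sequential rule has loss at least $c\min(1,r_N)$ on some member of $\mathcal N$, and at least $c\min(1,r_D)$ on some member of $\mathcal D$.*

*(c) If $k$ is large enough in terms of $p$ and $\epsilon$, the lower bound on $\mathcal N$ holds even when the $\Gamma_j$ must be the paired autocovariances of a function of a stationary, irreducible, reversible chain.*

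The sequential rule $B_j=\min_{i\le j}\lambda_{min}(A_i)I$ has loss at most 3 on both classes. Hence the lower bounds in (b) have the right order for all $p$, $k$ and $\epsilon$.

The second theorem concerns the covariance estimate itself. Define
$$H(A)\equiv-G_0+2\sum_{j=0}^kA_j .$$
Then $H(A)$ has the form of the initial positive sequence estimator, and $H(B)$ has the form of the initial monotone sequence estimator.

**THEOREM 2** *Let $p=2$. For each $\epsilon\in(0,1)$ there is a $k_0$ with the following property. For every $k\ge k_0$ and every sequential rule, there are a linear $\Re^2$-valued function of a stationary, irreducible, reversible Gaussian chain, with $H_0$ positive definite, and positive definite matrices $A_0,\dots,A_k$ such that*
$$(1-\epsilon)\Gamma_j\le A_j\le(1+\epsilon)\Gamma_j\quad(0\le j\le k),\qquad(1-\epsilon)H_0\le H(A)\le(1+\epsilon)H_0,$$
*while the output $B$ of the rule satisfies*
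$$u^TH(B)u\le\epsilon\,u^TH_0u\quad\text{for some }u\ne0 .$$

Any further minorization, such as a convex step, can only lower $H(B)$. The failure needs both $p\ge2$ and the sequential restriction. For $p=1$ the running minimum stays above $(1-\epsilon)\Gamma_j$. For any $p$, the semidefinite constraints
$$B_0\ge\dots\ge B_k,\qquad\frac{1-\epsilon}{1+\epsilon}A_j\le B_j\le A_j\tag{2}$$
involve only the data and $\epsilon$. They are feasible here, since $B_j=(1-\epsilon)\Gamma_j$ satisfies them.

Likewise, every $A\in\mathcal N$ has the monotone minorant $\Gamma_j-\epsilon I$, so a rule that looks ahead can achieve loss $2\epsilon$ there. On $\mathcal D$ an obstruction remains. Define
$$L\equiv\sup_{A\in\mathcal D}\ \inf_B\ \ell(A,B),$$
with the infimum taken over all monotone minorants of $A$. The zero sequence shows that $L\le1$.

**THEOREM 3** *Let $m\equiv\min(p,k)$.*

*(a) If $m\le\epsilon^{-1/2}$, then*
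$$c\min\{\epsilon k,p^{1/3}\epsilon^{2/3}\}\le L\le C\min\{\epsilon k,p^{1/3}\epsilon^{2/3}\}.$$

*(b) If $m>\epsilon^{-1/2}$, then*
$$c\max\left\{\sqrt\epsilon,\ \min\left(1,\epsilon\sqrt{\log m}\right)\right\}\le L\le C\sqrt{\epsilon\log m}.$$

*(c) For each fixed $\epsilon$, $L\to1$ as $m\to\infty$.*

On long sequences in $\mathcal D$, sequential rules therefore suffer a constant loss already in dimension $1/\epsilon$. Unrestricted rules have vanishing loss as long as $\log p=o(1/\epsilon)$, and constant loss once $\log p\ge\epsilon^{-2}$. In still higher dimension, the best minorant may be hardly better than zero.

For $2\le p\le\epsilon^{-1/2}$ and $k\ge1/\epsilon$, the optimal orders compare with the scalar ones as follows.

| Class | Scalars | Sequential rules, attained by (1) | All rules |
|---|---|---|---|
| $\mathcal N$ | $\epsilon$ | $p^{1/3}\epsilon^{2/3}$ | $\epsilon$ |
| $\mathcal D$ | $\epsilon$ | $p^{1/2}\epsilon^{1/2}$ | $p^{1/3}\epsilon^{2/3}$ |

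## 4 A small example

Take small $M,\theta>0$ and a sign $\xi$, and let
$$A_0=I,\qquad A_1=I-M\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad A_2=I-2M\begin{bmatrix}\theta^2/4&-\xi\theta/2\\-\xi\theta/2&1\end{bmatrix}.$$
Both $A_1$ and $A_2$ lie below $A_0$. In the direction $(1,\xi\theta)^T$, however, $A_2$ exceeds $A_1$ by $M\theta^2/2$. Any monotone minorant must give up that amount.

The proof of Theorem 1(b) repeats this step, each time starting from the new direction. Informally, a rule that knows $\xi$ can arrange for its accumulated loss to shrink as the direction turns. A sequential rule must choose $B_1$ before seeing $\xi$, so on average it cannot.

Our results are worst-case statements about errors in the autocovariances. They do not assert that the sampling errors of a fixed chain take this form, and they neither prove nor refute the asymptotic conclusion of Kosorok's Theorem 2. They do show that small relative error at every lag cannot by itself make a sequential estimator nearly conservative, whereas (2) retains that accuracy at every lag. We have not closed the gap between the two bounds in Theorem 3(b).

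## 5 Proofs

*Proof of Theorem 1(a).* We treat both classes together. Write $A_j=\Gamma_j+E_j$, where
$$0\le\Gamma_j\le I,\qquad\|E_j\|\le\alpha,\qquad\Gamma_j\le\Gamma_i+\eta I\quad(i<j).$$
Here $(\alpha,\eta)=(\epsilon,0)$ for $\mathcal N$ and $(\alpha,\eta)=(0,\epsilon)$ for $\mathcal D$.

Put $P_j\equiv K_{j-1}-K_j$ and $R_j\equiv A_j-K_j$. For $j\ge1$ these are the positive and negative parts of $K_{j-1}-A_j$, so $P_jR_j=0$. Let
$$X_j\equiv\Gamma_j-K_j=R_j-E_j\ge-\alpha I,\qquad\lambda_j\equiv\lambda_{max}(X_j),\qquad\Lambda\equiv\max_j\lambda_j .$$
The loss is at most $\Lambda+\alpha$. Since $\epsilon\le\min(r_N,r_D)$, we may assume $\Lambda\ge4\epsilon$. Note that
$$X_t-X_j=(K_j-K_t)-(\Gamma_j-\Gamma_t).\tag{3}$$

Call a pair $s<t$ a *move* if $t=s+1$ or $\mathrm{tr}(K_s-K_t)\le\Lambda/48$. We claim that every move with $\lambda_t\ge\Lambda/2$ satisfies
$$\lambda_t-\lambda_s\le3\eta+4\alpha^2/\Lambda.\tag{4}$$
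Let $\lambda=\lambda_t$, and let $u$ be a unit vector with $X_tu=\lambda u$.

Suppose first that $t=s+1$. Write $u=u_1+u_2$, with $u_1$ in the range and $u_2$ in the kernel of $R_t$. Since $\lambda|u_2|^2=-u_2^TE_tu$, we have $|u_2|\le\alpha/\lambda$. Since $P_tu_1=0$, (3) gives $u_1^TX_tu_1\le(\lambda_s+\eta)|u_1|^2$. Using $(\lambda I-X_t)u=0$, we obtain
$$(\lambda-\lambda_s-\eta)|u_1|^2\le u_1^T(\lambda I-X_t)u_1=u_2^T(\lambda I-X_t)u_2\le(\lambda+\alpha)\alpha^2/\lambda^2 .$$
As $|u_1|^2\ge1-\alpha^2/\lambda^2$, it follows that $\lambda-\lambda_s-\eta\le\alpha^2/(\lambda-\alpha)\le4\alpha^2/\Lambda$.

Suppose next that $\tau\equiv\mathrm{tr}(K_s-K_t)\le\Lambda/48$. Put $a\equiv u^T(\Gamma_s-\Gamma_t)u$ and $b\equiv u^T(K_s-K_t)u$, so that $\lambda_t-\lambda_s\le b-a$. For $s<j\le t$ let $F_j\equiv\Gamma_j-\Gamma_t+\eta I\ge0$. By (3), $F_j\le(\tau+\Lambda+\epsilon)I\le2\Lambda I$. Also $u^TF_ju\le a+2\eta$. The vector
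$$h_j\equiv\lambda u-R_ju=(K_j-K_t)u-F_ju+(\eta I-E_j)u$$
therefore satisfies
$$|h_j|^2\le3\{\tau b+2\Lambda(a+2\eta)+\epsilon^2\},$$
where we used $|Zu|^2\le\|Z\|u^TZu$ for $Z\ge0$. Because $P_jR_j=0$,
$$\lambda^2u^TP_ju=h_j^TP_jh_j\le\mathrm{tr}(P_j)\,|h_j|^2 .$$
Summing over $s<j\le t$ and using $\lambda\ge\Lambda/2$ gives
$$b\le\frac b{192}+\frac{a+2\eta}2+\frac{\epsilon^2}{4\Lambda}.$$
Since $b\ge0$, we get $b-a\le2\eta+\epsilon^2/(2\Lambda)$. This proves (4), because $\epsilon^2=\alpha^2+\eta^2$ and $\eta\le\Lambda$.

It remains to count moves. We have
$$\mathrm{tr}\{P_j(K_j+\alpha I)\}=\mathrm{tr}\{P_j(A_j+\alpha I)\}\ge0 .$$
Thus $\|K_j+\alpha I\|_F$ is nonincreasing, and hence at most $3\sqrt p$. It follows that $\mathrm{tr}(K_0-K_k)\le6p$. By (3), $\Lambda\le\epsilon+6p$, so $\Lambda\le8p$.

Group the indices into runs on which $\lfloor48\,\mathrm{tr}(K_0-K_j)/\Lambda\rfloor$ is constant. There are at most $1+288p/\Lambda$ runs. One move crosses a run, and one move passes to the next run. We can therefore go from $0$ to an index attaining $\Lambda$ in $N\le\min(k,600p/\Lambda)$ moves.

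Now $\lambda_0\le\alpha<\Lambda/2$. Summing (4) from the last visited index with $\lambda_j<\Lambda/2$ yields
$$\Lambda/2\le N(3\eta+4\alpha^2/\Lambda).$$
On $\mathcal N$ this gives $\Lambda^2\le8k\epsilon^2$ and $\Lambda^3\le4800p\epsilon^2$. On $\mathcal D$ it gives $\Lambda\le6k\epsilon$ and $\Lambda^2\le3600p\epsilon$. □

For the lower bounds we iterate the example of Section 4. For $Z\in\mathbf M^p$ and $y\in\Re^{p-1}$, write $Z[y]\equiv(1,y^T)Z(1,y^T)^T$. This identifies $\mathbf M^p$ with the polynomials in $y$ of degree at most two. Moreover, $Z\ge0$ if and only if $Z[y]\ge0$ for all $y$.

Fix an integer $1\le n\le k/2$ and numbers
$$0<\theta\le n^{-1/2},\qquad0<M\le\min(1,p/n)/400 .$$
Let $f_1,\dots,f_n$ cycle through the standard basis of $\Re^{p-1}$. Each basis vector occurs at most $d\equiv\lceil n/(p-1)\rceil$ times, and $Md\le1/100$. Given signs $\xi_1,\dots,\xi_n$, set
$$x_i\equiv\theta\sum_{l\le i}\xi_lf_l,\qquad s_i\equiv f_i^Tx_{i-1},\qquad z_i(y)\equiv f_i^Ty-s_i .$$
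Let $\nu\ge1$ be the largest $i\le n$ for which $\max_{l<i}|x_l|\le2$ and $\sum_{l\le i}s_l^2\le4d$. Define $A_0\equiv I$ and, for $i\le\nu$,
$$(A_{2i-2}-A_{2i-1})[y]\equiv Mz_i^2,\qquad(A_{2i-1}-A_{2i})[y]\equiv M(z_i-\theta\xi_i)^2-M\theta^2/2.\tag{5}$$
Put $A_j\equiv A_{2\nu}$ for $2\nu<j\le k$.

**LEMMA 1** *This sequence is in $\mathcal N$ if $3M\theta\le\epsilon$, and in $\mathcal D$ if $M\theta^2/2\le\epsilon$. Let $B$ be any monotone minorant of it, and put $R_j\equiv A_j-B_j$ and $\chi_i\equiv(0,f_i^T)R_{2i-1}(1,x_{i-1}^T)^T$. Then*
$$10\,\ell(A,B)\ge\nu M\theta^2/2+2\theta\sum_{i\le\nu}\xi_i\chi_i.\tag{6}$$

*Proof.* The two polynomials in (5) add up to $2M(z_i-\theta\xi_i/2)^2\ge0$, so the even terms decrease. With $\bar s_i\equiv s_i+\theta\xi_i/2$ we have $\sum_{i\le\nu}\bar s_i^2\le9d$. The quadratic form of $I-A_{2\nu}$ at $(y_0,y^T)^T$ is
$$2M\sum_{i\le\nu}(f_i^Ty-\bar s_iy_0)^2\le4Md(|y|^2+9y_0^2).$$
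Hence $A_{2\nu}\ge0.64I$.

Let $\Gamma_{2i-1}\equiv(A_{2i-2}+A_{2i})/2$ for $i\le\nu$, and let $\Gamma_j\equiv A_j$ otherwise. This sequence is decreasing, and
$$(A_{2i-1}-\Gamma_{2i-1})[y]=M\theta^2/4-M\theta\xi_iz_i .$$
Since $|s_i|\le2$, the matrix of $z_i$ has norm at most $5/2$. So $\|A_j-\Gamma_j\|\le3M\theta<0.01$. This proves the claim about $\mathcal N$ and shows that $A_j\ge0$.

Next, $A_{2i-1}\le A_{2i-2}\le I$. A sum of consecutive decrements consists of at most one decrement of the second type in (5), some complete pairs, and at most one decrement of the first type. It is therefore at least $-(M\theta^2/2)I$, which proves the claim about $\mathcal D$.

Since $B$ decreases, $R_j\ge R_{j-1}-(A_{j-1}-A_j)$. Using $z_i(x_{i-1})=0$, $z_i(x_i)=\theta\xi_i$ and $R_{2i-1}\ge0$, we find
$$\begin{aligned}R_{2i}[x_i]&\ge R_{2i-1}[x_i]+M\theta^2/2\\&\ge R_{2i-1}[x_{i-1}]+2\theta\xi_i\chi_i+M\theta^2/2\\&\ge R_{2i-2}[x_{i-1}]+2\theta\xi_i\chi_i+M\theta^2/2 .\end{aligned}$$
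Summing gives (6), because $R_0\ge0$ and $1+|x_\nu|^2\le10$. □

*Proof of Theorem 1(b).* Take $\theta=n^{-1/2}$ and independent fair signs. The event $\{\nu\ge i\}$ is determined by $\xi_1,\dots,\xi_{i-1}$. On that event, so are $A_0,\dots,A_{2i-1}$, and hence so is $\chi_i$ for a sequential rule. The last sum in (6) therefore has mean zero.

We have $E|x_n|^2=1$ and $E\sum_{i\le n}s_i^2\le d$. Doob's inequality for $|x_i|^2$ and Markov's inequality give $P(\nu=n)\ge1/2$. Thus $\ell(A,B)\ge M/40$ for some choice of signs.

For $\mathcal N$, take
$$n=\lfloor\min\{k/2,(p/\epsilon)^{2/3}\}\rfloor,\qquad M=\min(1,\epsilon n^{1/2})/400 .$$
For $\mathcal D$, take
$$n=\lfloor\min\{k/2,(p/\epsilon)^{1/2}\}\rfloor,\qquad M=\min(1,\epsilon n)/400 .$$
In each case $M\le\min(1,p/n)/400$, the relevant condition of Lemma 1 holds, and $M$ has the required order. □

To pass to Markov chains, we slow the sequences down. Given $n\ge1$ and $0<\zeta<1$, put $j_0=0$. For $l=1,\dots,n$, choose first $q_l\in(0,1)$ and then an integer $j_l>j_{l-1}$ so that
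$$q_l^{\,j_{l-1}}\ge1-\zeta,\qquad q_l^{\,j_l}\le\zeta .$$
The *stretch* of a sequence $Z_0^\circ,\dots,Z_n^\circ$ is defined by
$$\tilde Z_{j_l}\equiv Z_l^\circ,\qquad\tilde Z_j\equiv q_l^{\,j}Z_{l-1}^\circ+(1-q_l^{\,j})Z_l^\circ\quad(j_{l-1}<j<j_l).$$
A sequential rule with $k\ge j_n$ induces a sequential rule for $A_0^\circ,\dots,A_n^\circ$: apply it to the stretch and set $B_l^\circ\equiv B_{j_l}$.

**LEMMA 2** *Let $I\ge\Gamma_0^\circ\ge\dots\ge\Gamma_n^\circ\ge0$. Put $D_l\equiv\Gamma_{l-1}^\circ-\Gamma_l^\circ$ for $l\le n$, and $D_{n+1}\equiv\Gamma_n^\circ$. Let $q_{n+1}\in(0,1)$ satisfy $q_{n+1}^{\,j_n}\ge1-\zeta$. Then some linear function of a stationary, irreducible, reversible Gaussian chain has $G_0\le I$ and*
$$\Gamma_j=\sum_{l=1}^{n+1}q_l^{\,j}D_l\quad(j\ge0),\qquad\|\Gamma_j-\tilde\Gamma_j\|\le\zeta\quad(j\le j_n).$$

*Proof.* Take independent stationary Gaussian AR(1) chains $Y^{(l)}$ in $\Re^p$, with identity covariance and lag-one autocorrelation $\rho_l=q_l^{1/2}$. Jointly they form an irreducible, reversible chain. The function $\sum_l(1+\rho_l)^{-1/2}D_l^{1/2}Y^{(l)}$ has $G_i=\sum_l\rho_l^iD_l/(1+\rho_l)$, which gives the formula for $\Gamma_j$.

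Since $\Gamma_l^\circ=\sum_{i>l}D_i$, the matrix $\tilde\Gamma_j$ is also a linear combination of the $D_i$. Its coefficients differ from $q_i^{\,j}$ by at most $\zeta$. The conclusion follows from $D_i\ge0$ and $\sum_iD_i\le I$. □

*Proof of Theorem 1(c).* Take $n\ge(2p/\epsilon)^{2/3}$, $\zeta=\epsilon/2$ and $k\ge j_n$. Apply part (b), with $n$ and $\epsilon/2$ in place of $k$ and $\epsilon$, to the induced rule. We obtain $A^\circ$ within $\epsilon/2$ of a decreasing $\Gamma^\circ$, with loss at least $c\min(1,p^{1/3}\epsilon^{2/3})$. Take $\Gamma$ from Lemma 2, and set $A_j=\tilde A_j$ for $j\le j_n$ and $A_j=\Gamma_j$ afterwards. Then $\|A_j-\Gamma_j\|\le\epsilon$, and the loss is at least that of the induced rule. □

*Proof of Theorem 2.* Put $\sigma=\epsilon/8$, $\omega=\epsilon^2/16$ and $\theta=\sigma\omega$. Choose $n$ with $(1+2\sigma\theta)^{-n}\le\omega/2$. Given signs $\xi_1,\dots,\xi_n$, we define sequences recursively, starting from $A_0^\circ=\Gamma_0^\circ=I$ and $v_0=(1,0)^T$. Write $\gamma_l\equiv v_l^T\Gamma_l^\circ v_l$.

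At step $l$, let $v=v_{l-1}$ and $\gamma=\gamma_{l-1}$. By any fixed convention, choose $w$ with
$$v^T\Gamma_{l-1}^\circ w=0,\qquad w^T\Gamma_{l-1}^\circ w=\gamma(1+\sigma^2/\theta^2).$$
Let $A_l^\circ$ and $\Gamma_l^\circ$ be the quadratic forms whose matrices in the basis $(v,w)$ are, respectively,
$$\gamma\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\gamma\begin{bmatrix}1-\theta^2&\sigma\xi_l\\\sigma\xi_l&1\end{bmatrix}.$$
Set $v_l\equiv v+\theta\xi_lw$, so that $\gamma_l=(1+2\sigma\theta)\gamma_{l-1}$.

In this basis, $\Gamma_{l-1}^\circ-\Gamma_l^\circ$ has positive diagonal and zero determinant, so it is positive semidefinite. Since $\sigma+\theta^2\le\epsilon/4$, the matrix $\Gamma_l^\circ$ is positive definite and
$$\pm(A_l^\circ-\Gamma_l^\circ)\le(\epsilon/3)\Gamma_l^\circ.\tag{7}$$

There are finitely many sign sequences. Fix $\zeta>0$ with $\zeta I\le(\epsilon/4)\Gamma_n^\circ$ for all of them, and form the corresponding stretch. Consider any sequential rule with $k\ge j_n$, and its induced rule.

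The matrices $A_0^\circ,\dots,A_l^\circ$, and hence $B_l^\circ$, depend only on $\xi_1,\dots,\xi_{l-1}$. We may therefore choose the signs successively so that $\xi_lv^TB_l^\circ w\le0$. Then $b_l\equiv v_l^TB_l^\circ v_l$ satisfies
$$b_l\le v^TB_{l-1}^\circ v+\theta^2w^TA_l^\circ w=b_{l-1}+\frac\theta{2\sigma}(\gamma_l-\gamma_{l-1}).$$
As $b_0\le1$, we get $b_n\le\omega\gamma_n$. So $u\equiv v_n/\sqrt{\gamma_n}$ has $u^T\Gamma_n^\circ u=1$ and $u^TB_{j_n}u\le\omega$.

Apply Lemma 2 with $q=q_{n+1}$ close to 1. Set $A_j=\tilde A_j$ for $j\le j_n$ and $A_j=\Gamma_j$ afterwards. These matrices are positive definite. For $j\le j_n$ we have $\pm(\Gamma_j-\tilde\Gamma_j)\le(\epsilon/4)\tilde\Gamma_j$, because $\tilde\Gamma_j\ge\Gamma_n^\circ$. Together with (7), this gives
$$\pm(A_j-\Gamma_j)\le(7\epsilon/12)\tilde\Gamma_j\le\epsilon\Gamma_j .$$

In what follows, $O(1)$ terms are bounded uniformly in $q$, $k$, the signs and the rule. We have
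$$H_0=\frac{2\Gamma_n^\circ}{1-q}+O(1),\qquad H(A)-H_0=O(1)-2\sum_{j>k}\Gamma_j .$$
For $j>j_n$,
$$u^TB_ju\le\min(\omega,u^T\Gamma_ju)\le\omega^{1/2}q^{j/2}+\sum_{l\le n}q_l^{\,j}\,u^TD_lu .$$
For $j\le j_n$ we use $B_j\le A_j\le2I$. Summing over $j$ gives
$$u^TH(B)u\le O(1)+\frac{2\omega^{1/2}}{1-q^{1/2}}\le O(1)+\frac\epsilon{1-q},$$
whereas $u^TH_0u=2/(1-q)+O(1)$. The theorem follows on taking first $q$ close enough to 1 and then $k_0$ large enough. □

The upper bounds in Theorem 3 rest on a construction that uses the whole sequence at once.

**LEMMA 3** *Let $n\ge1$, and let $A_0,\dots,A_{2^n}$ satisfy the inequalities defining $\mathcal D$. For $J=(a,b]$ put $S_J\equiv A_a-A_b+\epsilon I\ge0$. There is a decreasing sequence $B$, with $B_0=A_0$ and $B_{2^n}=A_{2^n}-\epsilon I$, such that:*

*(i) if $n\epsilon\le1$, then $\max_j\|A_j-B_j\|\le7\sqrt{n\epsilon}$;*

*(ii) if $\|S_{(a,b]}\|\le\mu2^{-n}(b-a)$ for all $a<b$, then $\max_j\|A_j-B_j\|\le3n\epsilon+C\sqrt{\mu\epsilon}$.*

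*Proof.* Consider the binary tree of dyadic subintervals of $(0,2^n]$. If $J'$ and $J''$ are the halves of $J$, then $S_{J'}+S_{J''}=S_J+\epsilon I$. Define contractions by $U_J=I$ at the root and
$$U_{J'}=U_{J''}\equiv S_J^{1/2}(S_J+\epsilon I)^{-1/2}U_J .$$
The matrices $W_J\equiv U_J^TS_JU_J\ge0$ satisfy $W_{J'}+W_{J''}=W_J$. Hence
$$B_t\equiv A_0-\sum_{i=1}^tW_{(i-1,i]}$$
is decreasing and has the stated endpoints.

Fix a unit vector $u$, and put $e(J)\equiv(u-U_Ju)^TS_J(u-U_Ju)$. This vanishes at the root. Expanding the squares gives
$$e(J')+e(J'')-e(J)=\epsilon-2u^T\left\{(S_J^2+\epsilon S_J)^{1/2}-S_J\right\}U_Ju\le2\epsilon,\tag{8}$$
because $0\le\sqrt{s^2+\epsilon s}-s\le\epsilon/2$ for $s\ge0$.

Fix $t<2^n$. For $1\le h\le n$, let $J_h$ be the sibling of the depth-$h$ interval containing $t+1$. Telescoping (8) along this branch yields
$$\sum_{i\le h}e(J_i)\le2h\epsilon\qquad(1\le h\le n).\tag{9}$$
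The interval $(0,t]$ is the disjoint union of those $J_h$ that lie to the left of $t+1$. Let $\sum'$ denote summation over them. Then
$$B_t-A_t={\sum}'(S_{J_h}-W_{J_h}-\epsilon I).$$
Also $|u^T(S_J-W_J)u|\le e(J)+2\{e(J)\,u^TS_Ju\}^{1/2}$. Therefore
$$|u^T(B_t-A_t)u|\le3n\epsilon+2{\sum}'\{e(J_h)\,u^TS_{J_h}u\}^{1/2}.$$

For (i), apply the Cauchy–Schwarz inequality with (9) and $\sum'u^TS_{J_h}u\le1+n\epsilon\le2$. For (ii), the $h$th term of the last sum is at most $(2h\epsilon\mu2^{-h})^{1/2}$, and these bounds are summable over $h$. □

*Proof of Theorem 3: upper bounds.* It suffices to find a decreasing sequence uniformly close to $A$. Indeed, if the distance is $\rho$, subtracting $\rho I$ gives a minorant with loss at most $2\rho$.

The minorant $A_j-j\epsilon I$ shows that $L\le\epsilon k$. This settles (a) when $k\le\epsilon^{-1/2}<p$, since then $\epsilon k\le p^{1/3}\epsilon^{2/3}$.

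Now let $p\le\epsilon^{-1/2}$, so that $\delta\equiv p^{1/3}\epsilon^{2/3}\ge p\epsilon$. Interpolate $A$ linearly on $[0,k]$. The value $A(t)$ is the average of $A_{\lfloor t+x\rfloor}$ over $x\in[0,1)$, so $A(t)\le A(s)+\epsilon I$ for all real $s\le t$. The function
$$\phi(t)\equiv\max_{s\le t}\mathrm{tr}\{A_0-A(s)\}$$
is continuous and nondecreasing, with values in $[0,p]$. It exceeds $\mathrm{tr}\{A_0-A(t)\}$ by at most $p\epsilon$. Bounding the norm of a positive semidefinite matrix by its trace, we obtain
$$\|A(s)-A(t)+\epsilon I\|\le\phi(t)-\phi(s)+2\delta\qquad(s\le t).\tag{10}$$

Choose $N=2^n$ with $(p/\epsilon)^{1/3}\le N<2(p/\epsilon)^{1/3}$. Then $p/N^2\le\delta$ and $N\epsilon\le2\delta$. Choose $0=t_0\le\dots\le t_{N^2}=k$ with $\phi(t_i)=i\phi(k)/N^2$. Divide the sequence $A(t_i)$ into $N$ blocks of $N$ steps, with adjacent blocks sharing an endpoint.

By (10), Lemma 3(ii) applies to each block with $\mu=3N\delta$, and gives an error of at most $C\delta$. Subtract $0,\epsilon I,\dots,(N-1)\epsilon I$ from the successive outputs. Their endpoints then agree, so they join into a decreasing sequence within $C\delta$ of the $A(t_i)$. Assign to each integer $j$ the matrix belonging to the last $t_i\le j$. By (10), this adds at most $4\delta$ to the error. The upper bound in (a) follows.

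For (b), let $n\equiv\lceil\log_2\min(k,2p/\epsilon)\rceil$. Since $m>\epsilon^{-1/2}$, we have $n\le C\log m$. If $n\epsilon>1$, use $L\le1$. Otherwise put $\rho\equiv7\sqrt{n\epsilon}\ge\epsilon$. Starting at index 0, repeatedly select the first later index whose matrix is at distance more than $3\rho$ from the last selected matrix.

There are at most $2^n$ such steps. This is clear if $2^n\ge k$. If not, then $2^n\ge2p/\epsilon$. Were there $2^n$ steps, Lemma 3(i) would turn them into $2^n$ positive semidefinite decrements, each of norm greater than $\rho$. Their total trace would be at most $p(1+\epsilon)\le2p\le2^n\rho$, which is impossible.

Pad the selected sequence by repeating its last term, and apply Lemma 3(i). Extend the result to all indices by keeping it constant between selections. The error is at most $4\rho$, as required. □

*Proof of Theorem 3: lower bounds.* In Lemma 1, take every $\xi_i=1$ and
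$$n=\lfloor\min\{k/2,(p/\epsilon)^{1/3},\epsilon^{-1/2}\}\rfloor,\qquad\theta=1/n,\qquad M=\epsilon n^2/400 .$$
These parameters are admissible, and $A\in\mathcal D$. We have $|x_i|\le1$ and $\sum s_i^2\le d^2/n\le d$, so $\nu=n$. Since $|\chi_i|\le\sqrt2\,\ell(A,B)$, (6) gives $13\,\ell(A,B)\ge\epsilon n/800$ for every monotone minorant. Hence
$$L\ge c\min\{\epsilon k,\,p^{1/3}\epsilon^{2/3},\,\epsilon^{1/2}\}.$$
This proves the lower bound in (a) and the term $\sqrt\epsilon$ in (b).

The remaining claims use tensor products. For $0<\psi\le1/2$ let
$$a_\psi^0\equiv(\cos\psi,\sin\psi)^T,\qquad a_\psi^1\equiv(\sin\psi,\cos\psi)^T,\qquad Q_\psi^i\equiv a_\psi^i(a_\psi^i)^T .$$
Fix $0<\alpha\le\epsilon/2$. Then $Q_\alpha^0+Q_\alpha^1\le(1+\sin2\alpha)I\le(1+\epsilon)I$.

Start with the scalar sequence $(1,0)$. From a sequence $(A_j)$, form one of twice the length and twice the dimension by listing
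$$\text{first all }\ (I-Q_\alpha^0)\otimes I+Q_\alpha^0\otimes A_j,\qquad\text{then all }\ Q_\alpha^1\otimes A_j .$$
The inequalities defining $\mathcal D$ are inherited within each half. They also hold across the halves, because terms in the first half are at least $(I-Q_\alpha^0)\otimes I$ and terms in the second are at most $Q_\alpha^1\otimes I$.

After $n$ steps we have a member of $\mathcal D$ with dimension $2^n$ and $2^{n+1}$ terms. Its differences $A_{2i}-A_{2i+1}$ are the matrices $w_xw_x^T$, where
$$w_x\equiv a_\alpha^{x_1}\otimes\dots\otimes a_\alpha^{x_n},\qquad x\in\{0,1\}^n .$$
Let $B$ be a monotone minorant with loss $\ell$, and let $W_x$ be the corresponding differences $B_{2i}-B_{2i+1}$. Then
$$W_x\ge0,\qquad W_x\ge w_xw_x^T-\ell I,\qquad\sum_xW_x\le(1+\ell)I .$$

For $\alpha\le\psi\le1/2$, put $v_x\equiv a_\psi^{x_1}\otimes\dots\otimes a_\psi^{x_n}$, so that $v_x^Tw_x=\cos^n(\psi-\alpha)$. The matrix $Y\equiv Q_\psi^0+[Q_\psi^1-Q_\psi^0]^+$ dominates both $Q_\psi^i$ and has trace $1+\cos2\psi=2\cos^2\psi$. Thus $v_xv_x^T\le Y^{\otimes n}$ for every $x$, and
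$$\cos^{2n}(\psi-\alpha)-\ell\le2^{-n}\sum_xv_x^TW_xv_x\le2^{-n}\,\mathrm{tr}\Big(Y^{\otimes n}\sum_xW_x\Big)\le(1+\ell)\cos^{2n}\psi.\tag{11}$$

The quantity $L$ is nondecreasing in $p$ and $k$, as one sees by adding zero rows and columns and repeating the last term. For $m\ge4$ we may therefore take $n=\lfloor\log_2m\rfloor-1$. With $\psi=\alpha=\epsilon/2$, (11) gives
$$L\ge\frac{1-\cos^{2n}(\epsilon/2)}{1+\cos^{2n}(\epsilon/2)},$$
which proves (c).

Finally, take $\psi=1/(2\sqrt n)$ and $\alpha=\min(\epsilon,\psi)/2$. On $[\psi/2,\psi]$ the derivative of $\cos^{2n}$ is at most $-c\sqrt n$. So (11) gives
$$2\ell\ge\cos^{2n}(\psi-\alpha)-\cos^{2n}\psi\ge c\min(1,\epsilon\sqrt n).$$
This completes (b) for $m\ge4$. For $m<4$, the bound $c\sqrt\epsilon$ already suffices. □

## REFERENCES

Banerjee, A., and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

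Dai, N., and Jones, G. L. (2017). Multivariate initial sequence estimators in Markov chain Monte Carlo. *Journal of Multivariate Analysis*, **159**, 184–199.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statistical Science*, **7**, 473–483.

Hausladen, P., and Wootters, W. K. (1994). A "pretty good" measurement for distinguishing quantum states. *Journal of Modern Optics*, **41**, 2385–2390.

Humeniuk, A., Jarry-Bolduc, G., Pascua, P., and Williams, N. (2026). An algorithm to exactly compute minimal upper bounds in the Loewner order. arXiv:2606.18173.

Kadison, R. V. (1951). Order properties of bounded self-adjoint operators. *Proceedings of the American Mathematical Society*, **2**, 505–510.

Kosorok, M. R. (1998). Monte Carlo error estimation for multivariate Markov chains. Technical Report 128, Department of Biostatistics and Medical Informatics, University of Wisconsin. Published in *Statistics & Probability Letters*, **46** (2000), 85–93. Result numbers cited here follow the report.

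Moreau, J. J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, **26**, 347–374.

Song, H., and Berg, S. (2023). Multivariate moment least-squares variance estimators for reversible Markov chains. arXiv:2310.06330.

Stott, N. (2016). Maximal lower bounds in the Löwner order. arXiv:1612.05664.

Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, **9**, 163–177.

Yao, A. C. (1977). Probabilistic computations: Toward a unified measure of complexity. *Proceedings of the 18th Annual Symposium on Foundations of Computer Science*, 222–227.

Yuen, H. P., Kennedy, R. S., and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Transactions on Information Theory*, **21**, 125–134.
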